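# Prior-free $D$-optimal designs for error-in-variables models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a linear regression model the Bayesian $D$-optimality criterion ranks designs in the same way for every prior. We ask which models have this property when the covariates are subject to classical measurement errors. For analytic models with errors in all $q$ covariates and in the response, we show that such a model has at most $q+1$ parameters. Every larger model has a design space on which the optimal design depends on the prior. The models attaining the bound are hyperplanes, a family of ellipsoids and, for one covariate, two families of transcendental curves. If the response error vanishes, the bound has exactly one exception up to transformations, namely the Emax model. Finally, we give prior-independent efficiency bounds for equally spaced designs in the Emax and Michaelis-Menten models when the covariate error dominates.

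## 1 Introduction

An optimal design for a nonlinear model usually depends on the parameters that the experiment is meant to estimate. The experimenter must therefore supply either a guess of their values (Chernoff, 1953) or a prior distribution (Pronzato and Walter, 1985; Chaloner and Verdinelli, 1995). This choice can affect even the number of support points (Braess and Dette, 2007). Linear models are free of the difficulty, whatever their number of parameters.

Several other situations are known in which the dependence disappears in part or in full. Hill (1980) and Khuri (1984) study partially nonlinear models, whose $D$-optimal designs do not involve some of the parameters. For one-factor gamma models the end-points of an interval are optimal for all parameter values, and hence for all priors (Gaffke et al., 2019; Idais, 2026). These results start from a given class of models and assume that the covariates are observed exactly.

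Designs for models with classical errors in the covariates were considered by Keeler and Reilly (1992) and Dovi et al. (1993). The work closest to ours is that of Konstantinou and Dette (2015, 2016), who develop the local and Bayesian theory and characterise saturated designs for the Michaelis-Menten, Emax and exponential models. In their information matrix each observation is weighted by a function of the unknown slope of the regression function. As a result even polynomial regression requires a prior, although the straight line does not. This raises the question of which models take the place of the linear ones under measurement error. To our knowledge it has not been considered before.

We obtain the sharp bound on the number of parameters of such a model and determine all models attaining it. For a single covariate this is a complete classification of the models with at least two parameters. The proofs use two classical ideas. The first is that the commutator of two normal deformations of a hypersurface is a tangential deformation (see Teitelboim, 1973). The second is Lie's (1880) description of the finite-dimensional algebras of vector fields on the line, in a form close to the extension by Arzhantsev et al. (2010). The versions that we need are proved below.

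In Section 2 we define prior-free models and give several equivalent descriptions. Section 3 contains the bound and the classification. In Section 4 we turn to the Michaelis-Menten, Emax and exponential models and derive an efficiency bound, which is illustrated in Section 5. The proofs are given in the Appendix.

## 2 Approximate designs and prior-free models

We use the repeated observations model of Konstantinou and Dette (2016),
$$
Y_{ij}=m(x_i,\theta)+\eta_{ij},\qquad X_{ij}=x_i+\varepsilon_{ij}. \tag{2.1}
$$
The true covariates $x_i$ lie in an open connected set $\Omega\subset\mathbb R^q$, and $\theta$ lies in an open connected set $\Theta\subset\mathbb R^{p+1}$, where $p,q\ge1$. The error vectors $(\eta_{ij},\varepsilon_{ij}^T)^T$ are independent and centred normal with known covariance matrix $\Sigma$. We write $\nabla$ for the gradient with respect to $x$ and put
$$
\sigma_1(x,\theta)=\operatorname{Var}\big(\eta-\varepsilon^T\nabla m(x,\theta)\big),\qquad G(x,\theta)=\frac1{\sqrt{\sigma_1(x,\theta)}}\,\frac{\partial m(x,\theta)}{\partial\theta}.
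$$
Konstantinou and Dette use the opposite sign for the covariance of $\eta$ and $\varepsilon$, which is immaterial here. The following assumptions are made throughout.

1. The function $m$ is real analytic on $\Omega\times\Theta$.
2. For each $\theta$ the $p+1$ components of $\partial m/\partial\theta$ are linearly independent on $\Omega$.
3. The covariance matrix $\Sigma_\varepsilon$ of $\varepsilon$ is positive definite, and $\sigma_1>0$ on $\Omega\times\Theta$.

The third assumption holds whenever $\Sigma$ is positive definite. It also admits the limiting case of an error-free response.

A design $\xi$ is a finitely supported probability measure on $\Omega$, and a design space is a compact subset of $\Omega$. The information matrix for maximum likelihood estimation and the Bayesian $D$-optimality criterion are
$$
M(\xi,\theta)=\int G(x,\theta)G(x,\theta)^T\,d\xi(x),\qquad \Phi_\pi(\xi)=\int_\Theta\log\det M(\xi,\theta)\,\pi(d\theta). \tag{2.2}
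$$
Priors $\pi$ are taken to have compact support, and one-point priors give local $D$-optimality. Let $V(\theta)$ be the $(p+1)$-dimensional space of functions on $\Omega$ spanned by the components of $G(\cdot,\theta)$.

**Lemma 2.1.** *The following statements are equivalent.*

*(a) For any two designs $\xi,\xi'$, the validity of $\Phi_\pi(\xi)\le\Phi_\pi(\xi')$ does not depend on $\pi$.*

*(b) There is a factorisation $\det M(\xi,\theta)=c(\theta)\Psi(\xi)$ with $c$ positive and continuous.*

*(c) The space $V(\theta)$ does not depend on $\theta$.*

*They imply the following statement, and for $p\ge2$ they are equivalent to it.*

*(d) On every design space with $p+2$ points, some design is Bayesian $D$-optimal for all priors.*

We call a model satisfying (a)–(c) *prior-free*. In such a model neither the optimal designs nor the efficiency of any design depend on the prior, on any design space. The proof shows that the property is local: if it holds on a product of open balls in $\Omega\times\Theta$, then it holds on $\Omega\times\Theta$.

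It is convenient to standardise the errors. Let $b=\Sigma_\varepsilon^{-1}\operatorname{Cov}(\varepsilon,\eta)$ and $\sigma^2=\operatorname{Var}(\eta-b^T\varepsilon)$, so that
$$
\sigma_1=\sigma^2+(\nabla m-b)^T\Sigma_\varepsilon(\nabla m-b).
$$
Replace $m$ by $m-b^Tx$, divide it by $\sigma$ if $\sigma>0$, and use $\Sigma_\varepsilon^{-1/2}x$ as the covariate. This leaves $G$ unchanged and gives
$$
\sigma_1=\tau+|\nabla m|^2, \tag{2.3}
$$
where $\tau=1$ if $\Sigma$ is positive definite and $\tau=0$ otherwise.

## 3 Characterisation of prior-free models

Theorems 3.1–3.3 refer to the standardised model (2.3). We say that a model is *of the form* of a given equation if the equation holds on a product of open balls in $\Omega\times\Theta$. In these equations $\vartheta_0,\dots,\vartheta_p$ are analytic functions of $\theta$. All other constants, and the analytic functions $h$ and $u$, do not depend on $\theta$.

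**Theorem 3.1.** *A prior-free model has at most $q+1$ parameters, unless $\tau=0$, $q=1$, $p=2$ and the model is of the form*
$$
m=h\Big(\vartheta_0+\frac{\vartheta_1u(x)}{\vartheta_2+u(x)}\Big) \tag{3.1}
$$
*with real-valued functions $h$ and $u$.*

Thus, if $\Sigma$ is positive definite and $p>q$, every open subset of $\Omega$ contains a design space with $p+2$ points on which no design is optimal for all priors. The next theorem shows that the bound is sharp and lists the models attaining it.

**Theorem 3.2.** *Let $\tau=1$ and $p=q$. If $q\ge2$, the model is prior-free if and only if it is of one of the forms*
$$
m=\vartheta_0+\vartheta_1x_1+\dots+\vartheta_qx_q, \tag{3.2}
$$
$$
(m-y_0)^2+|x|^2=\vartheta_0+\vartheta_1x_1+\dots+\vartheta_qx_q . \tag{3.3}
$$
*If $q=1$, it is prior-free if and only if it is of one of the forms (3.2), (3.3),*
$$
\alpha e^{\gamma m}+\beta e^{-\gamma m}=\vartheta_0\cos\gamma x+\vartheta_1\sin\gamma x, \tag{3.4}
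$$
$$
\alpha\cos\gamma m+\beta\sin\gamma m=\vartheta_0e^{\gamma x}+\vartheta_1e^{-\gamma x}, \tag{3.5}
$$
*where $\gamma\neq0$ and $(\alpha,\beta)\ne(0,0)$.*

Equation (3.3) describes the spheres centred on a fixed horizontal hyperplane. In the original units these are ellipsoids with the shape of the error ellipsoid. That such circles are prior-free can also be read from the known information matrix for circle fitting (see Al-Sharadqah and Chernov, 2009). Examples of the last two families are $m=\theta_0+\log\cos(x-\theta_1)$ and $m=\arcsin(\theta_0e^x+\theta_1e^{-x})$.

The corresponding result for an error-free response is given below. A map $u=(u_1,\dots,u_q)^T$ is called conformal if at each point the gradients $\nabla u_i$ are orthogonal and have the same positive length. For $q=1$ this only requires $u'\neq0$.

**Theorem 3.3.** *Let $\tau=0$ and $p\ge q$. The model is prior-free if and only if either $p=2$ and it is of the form (3.1), or $p=q$ and it is of the form*
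$$
m=h\big(\vartheta_0+\vartheta_1u_1(x)+\dots+\vartheta_qu_q(x)\big) \tag{3.6}
$$
*with a conformal map $u$.*

For least squares estimation we return to the original units. Konstantinou and Dette (2016) replace $M$ in the criterion by
$$
M_{LS}=D_0D_1^{-1}D_0,\qquad D_k=\int\frac{\sigma_1^k}{1+|\nabla m|^2}\,\frac{\partial m}{\partial\theta}\Big(\frac{\partial m}{\partial\theta}\Big)^Td\xi,\quad k=0,1.
$$
We set $\det M_{LS}=0$ when $D_0$ is singular. This criterion is not concave, but the bound remains valid.

**Theorem 3.4.** *Let $\Sigma$ be positive definite. If statement (a) of Lemma 2.1 holds for least squares estimation, then $m$ is prior-free for maximum likelihood estimation with identity error covariance matrix. In particular $p\le q$, and this bound is attained by (3.2).*

**Remark 3.1.** It is essential that all covariates are measured with error. If $x_2$ is observed exactly, then $\theta_0x_1+\theta_1x_2+\dots+\theta_px_2^p$ is prior-free for every $p$. We do not classify the prior-free models with $p<q$.

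## 4 Application to specific nonlinear models

We now take $q=1$ and uncorrelated errors with variances $\sigma_\eta^2\ge0$ and $\sigma_\varepsilon^2>0$. On the design space $[0,x_u]$, and for $\theta_1,\theta_2>0$, consider the Michaelis-Menten, Emax and exponential models
$$
m_1=\frac{\theta_1x}{\theta_2+x},\qquad m_2=\theta_0+\frac{\theta_1x}{\theta_2+x},\qquad m_3=\theta_0+\theta_1e^{-\theta_2x}.
$$
For the first two models we have, respectively,
$$
V(\theta)=\frac{\operatorname{span}\{x,x^2\}}{r(x)},\qquad V(\theta)=\frac{\operatorname{span}\{1,x,x^2\}}{r(x)},\qquad r(x)=\sqrt{\sigma_\eta^2(\theta_2+x)^4+\sigma_\varepsilon^2\theta_1^2\theta_2^2}. \tag{4.1}
$$

If $\sigma_\eta^2>0$, none of the three models is prior-free, by (4.1) and Theorem 3.1. If $\sigma_\eta^2=0$, the function $r$ is constant and both $m_1$ and $m_2$ are prior-free. The Emax model is the exception (3.1), and the Michaelis-Menten model is (3.6) with $h$ and $u$ both equal to the reciprocal. The exponential model still requires a prior, since its space is $\operatorname{span}\{1,x,e^{\theta_2x}\}$. By Theorem 3.1 so does every model with four or more parameters, such as the sigmoid Emax model.

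The special position of $m_1$ and $m_2$ remains useful when the response error is positive. Let
$$
\delta(\theta)=\frac{\sigma_\eta^2(\theta_2+x_u)^4}{\sigma_\varepsilon^2\theta_1^2\theta_2^2}
$$
be the ratio of the contributions of the response error and the covariate error to $\sigma_1(x_u,\theta)$. We measure the efficiency of a design by
$$
\operatorname{eff}_\pi(\xi)=\exp\Big\{\frac{\Phi_\pi(\xi)-\sup_{\xi'}\Phi_\pi(\xi')}{p+1}\Big\},
$$
where the supremum is over all designs on $[0,x_u]$, saturated or not.

**Theorem 4.1.** *Let $\xi_0$ put equal weights at $x_u/2,\,x_u$ for the Michaelis-Menten model and at $0,\,x_u/2,\,x_u$ for the Emax model. Let $0\le\delta_0<128/27$. For every prior supported on $\{\theta:\delta(\theta)\le\delta_0\}$, the efficiency for maximum likelihood estimation satisfies*
$$
\operatorname{eff}_\pi(\xi_0)\ge\left(\frac{1+\sqrt{1-(27\delta_0/128)^2}}{2}\right)^{2/(p+1)}. \tag{4.2}
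$$

## 5 Numerical example

Table 1 gives some values of the bound (4.2). If the covariate error accounts for at least half of $\sigma_1$ at the largest dose, then the equally spaced design has efficiency above $98.8\%$, whatever the prior.

*Table 1: Lower bounds (%) on the efficiency of $\xi_0$, rounded down.*

| $\delta_0$ | 0 | 1/2 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Michaelis-Menten | 100 | 99.72 | 98.87 | 95.33 | 76.83 |
| Emax | 100 | 99.81 | 99.24 | 96.86 | 83.89 |

The condition on $\delta$ requires the curve to be still rising appreciably at $x_u$. Consider the Michaelis-Menten example of Konstantinou and Dette (2016), with $(\theta_1,\theta_2)\in[8,24]\times[1.75,5.25]$ and $\sigma_\varepsilon^2/\sigma_\eta^2=4$. For $x_u=3$ we may take $\delta_0=0.66$, and the efficiency is at least $99.5\%$ for every prior on this rectangle. For $x_u=5$ we may take $\delta_0=2.65$, which gives $91.4\%$. Their design space $[0,80]$ extends far into the plateau of the curve, and there the theorem does not apply.

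## Appendix

Analytic functions on a connected open set form an integral domain, and an analytic identity valid on an open subset is valid everywhere. We pass to smaller balls in $\Omega$ and $\Theta$ whenever convenient. For a finite-dimensional space $U\ne\{0\}$ of quotients of analytic functions and such a quotient $a$,
$$
aU\subset U\quad\Longrightarrow\quad a\text{ is constant}, \tag{A.1}
$$
because multiplication by $a$ has a complex eigenvector.

We also use the equivalence theorem of Kiefer and Wolfowitz (1960). A nonsingular design is locally $D$-optimal if and only if $G^TM^{-1}G\le p+1$ on the design space. Equality then holds on its support, and all optimal designs have the same information matrix.

### Proof of Lemma 2.1

If (c) holds, then $G(x,\theta)=A(\theta)F(x)$ with $A$ analytic and invertible. This gives (b), which gives (a) and (d).

For the converse statements put
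$$
\Delta_\theta(x_0,\dots,x_p)=\det\big(G(x_0,\theta),\dots,G(x_p,\theta)\big).
$$
This function is not identically zero. Statement (c) is equivalent to
$$
\Delta_{\theta'}^2/\Delta_\theta^2\ \text{ is constant for all }\theta,\theta'. \tag{A.2}
$$
Indeed, (A.2) and analyticity make $\Delta_{\theta'}$ a constant multiple of $\Delta_\theta$. Freeing one argument at a time, at a tuple where $\Delta_\theta\ne0$, then gives a common basis of $V(\theta)$ and $V(\theta')$. After cross-multiplication (A.2) is an analytic identity in all its variables, so the property is local.

*(a) implies (c).* A design on $p+1$ points with weights $\omega_i$ has $\det M=\Delta_\theta^2\prod\omega_i$. Since $p\ge1$, the product takes all sufficiently small positive values. Any two tuples with $\Delta_\theta\neq0$ therefore carry nonsingular designs that tie at $\theta$. By (a) these designs also tie at $\theta'$, which gives (A.2).

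*(d) implies (c) if $p\ge2$.* For a tuple $z$ of $p+2$ points, let $c_i(z,\theta)$ be the value of $\Delta_\theta^2$ with the $i$th point omitted. It suffices to prove
$$
c_i(z,\theta)\,c_j(z,\theta')=c_j(z,\theta)\,c_i(z,\theta')\quad\text{for all }i,j \tag{A.3}
$$
on a non-empty open set of triples $(z,\theta,\theta')$. For then (A.3) holds everywhere. It says that $\Delta_{\theta'}^2/\Delta_\theta^2$ is unchanged when one point is replaced, so this ratio is constant near a tuple with $\Delta_\theta\neq0$, and (A.2) follows.

Fix $\theta$. We first find $p+2$ points on which every locally optimal design uses all the points. Some component of $G$ is not constant, so it can serve as the first coordinate of a coordinate box in $\Omega$. Choose $p+1$ points in the box with $\Delta_\theta\ne0$ and distinct first coordinates, and join them by segments in increasing order of that coordinate. On the resulting arc $G$ is injective.

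Let $x_0,\dots,x_p$ maximise $\Delta_\theta^2$ on the arc. As $p\ge2$, one of these points, say $x_0$, is not an end-point. Hence $\Delta_\theta(\cdot,x_1,\dots,x_p)$ takes the same non-zero value at two distinct points $x,x'$ of the arc arbitrarily close to $x_0$. For close enough points,
$$
G(x',\theta)=G(x,\theta)+\sum_{i=1}^pa_iG(x_i,\theta),\qquad 0<\sum a_i^2<1 .
$$
On the design space $\{x,x',x_1,\dots,x_p\}$, equal weights at $x,x_1,\dots,x_p$ are best among the designs with at most $p+1$ support points. This design is not optimal, since
$$
G^TM^{-1}G=(p+1)\Big(1+\sum a_i^2\Big)>p+1\quad\text{at }x'.
$$
So every optimal design has $p+2$ positive weights. By continuity the same is true for all $(z,\theta)$ in a product of open sets.

For such $z$ let $\omega$ be the weights of the design given by (d). The Cauchy–Binet formula gives
$$
\det M=C\prod_j\omega_j,\qquad C=\sum_ic_i(z,\theta)/\omega_i . \tag{A.4}
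$$
At the optimum, $1/\omega_i-c_i/(C\omega_i^2)$ does not depend on $i$. Multiplying by $\omega_i$ and summing shows that its value is $p+1$. Thus $c_i=C\omega_i\{1-(p+1)\omega_i\}$. Since $\omega$ does not depend on $\theta$, (A.3) follows. $\square$

### Two auxiliary lemmas

Both lemmas are variants of results of Lie (1880). For polynomial vector fields, the Lie algebras arising in the first lemma are classified in Theorem 1 of Arzhantsev et al. (2010).

**Lemma A.1.** *Let $S$ be an analytic vector field on $\Omega$. Let $V$ be a real space of analytic functions, $2\le\dim V<\infty$, which is closed under $\{f,g\}=fSg-gSf$. Then one of the following holds.*

*(I) There is a linear form $\lambda$ on $V$ such that $\{f,g\}=\lambda(g)f-\lambda(f)g$.*

*(II) The space $V$ has a basis $f_0,f_1,f_2$ with $f_0f_2=f_1^2$.*

*Proof.* We may assume $S\neq0$. Since $[fS,gS]=\{f,g\}S$, the complexification $V_{\mathbb C}$ is a Lie algebra. It contains some $e\ne0$ with $\operatorname{ad}e$ nilpotent. Indeed, if $\operatorname{ad}f$ is not nilpotent, take an eigenvector $e$ with eigenvalue $\alpha\ne0$. Then $\operatorname{ad}e$ maps the generalised eigenspace of $\operatorname{ad}f$ for $\beta$ into that for $\beta+\alpha$.

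Put $U=V_{\mathbb C}/e$ and $D=eS$. The space $U$ contains $1$ and is closed under $[a,b]=aDb-bDa$, and $D$ is nilpotent on $U$. If $DU=0$, then (I) holds with $\lambda=0$.

Otherwise choose $a\in U$ with $Da\neq0=D^2a$, and put $t=a/Da$, so that $Dt=1$. Every element of $U$ is then a unique polynomial in $t$ with coefficients in the field $\ker D$. Let $n\ge1$ be the largest degree that occurs. Let $L_i$ be the space of coefficients of $t^i$ in elements of $U$ of degree at most $i$. Then $1\in L_0$, we have $L_i\neq0$ exactly for $0\le i\le n$, and $\dim U=\sum\dim L_i$.

Comparing leading terms in $[a,b]$ gives
$$
L_iL_j\subset L_{i+j-1}\qquad(i\ne j).
$$
Hence $2n-2\le n$, that is, $n\le2$. Also $L_1L_0\subset L_0$, so $L_1=\mathbb C$ by (A.1).

If $n=1$, then $Da$ is constant for all $a\in U$, and (I) holds with $\lambda(ea)=Da$. This form is real on $V$ because the bracket is real.

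If $n=2$, then $L_2L_0\subset\mathbb C$ gives $L_0=L_2=\mathbb C$. After adding an element of $\ker D$ to $t$, we may take a basis $1,\,t,\,b=t^2+c_1t+c_0$ of $U$. Since $Db\in U$, the coefficient $c_1$ is constant, and we may take $c_1=0$. Since $[t,b]=b-2c_0\in U$, also $c_0$ is constant. Thus $V_{\mathbb C}=e\operatorname{span}\{1,t,t^2\}$.

A real basis of $V$ therefore satisfies a non-trivial homogeneous quadratic relation, which can be taken real. The relation has rank three, since otherwise it would split into complex linear factors. It is indefinite, since it has non-trivial real zeros. This gives (II). $\square$

**Lemma A.2.** *Let $H(t,\theta)$ be analytic near $(t^0,\theta^0)$ with $H_t=\partial H/\partial t\neq0$. Suppose that $\partial H/\partial\theta_i=A_i(t,\theta)H_t$ for all $i$, where the $A_i$ are polynomials in $t$ of degree at most $d$. Then, near $(t^0,\theta^0)$,*
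$$
H=h(\vartheta_0+\vartheta_1t)\ \text{ if }d=1,\qquad H=h\Big(\vartheta_0+\frac{\vartheta_1t}{\vartheta_2+t}\Big)\ \text{ if }d=2,
$$
*with a fixed analytic $h$ and analytic functions $\vartheta_j(\theta)$.*

*Proof.* Put $\theta(v)=\theta^0+v(\theta-\theta^0)$. The function $H(t(v),\theta(v))$ is constant along solutions of
$$
t'(v)=-\sum_i(\theta_i-\theta_i^0)A_i\big(t(v),\theta(v)\big).
$$
Hence $H(t,\theta)=H(T_\theta(t),\theta^0)$, where $T_\theta$ maps $t(1)$ to $t(0)$. For $d=1$ the equation is linear and $T_\theta$ is affine. For $d=2$ it is a Riccati equation, so $T_\theta$ is a Möbius map close to the identity. Let $E(t)=t/(C+t)$ with $C>|t^0|$. Then $E\circ T_\theta$ has the stated form, and we take $h=H(E^{-1}(\cdot),\theta^0)$. $\square$

### Proof of Theorem 3.1

Let $V$ be the common space in Lemma 2.1(c), let $V_x=\{f\in V:f(x)=0\}$, and put
$$
w=\sqrt{\tau+|\nabla m|^2},\qquad s=\nabla m/w,\qquad Sf=s^T\nabla f,\qquad P=I-ss^T .
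$$
For each $f\in V$ there is a unique analytic vector field $\partial_f$ on $\Theta$ with
$$
\partial_fm=fw,
$$
and it depends linearly on $f$. These fields span all directions in $\Theta$ and commute with differentiation in $x$. Therefore $\partial_fw=S(fw)$ and
$$
\partial_fs=w^{-1}P\,\nabla(fw)=P\nabla f+f\,w^{-1}P\nabla w . \tag{A.5}
$$
It follows that
$$
[\partial_g,\partial_f]m=fS(gw)-gS(fw)=w\,(fSg-gSf).
$$
The left side is a derivative of $m$ in a direction of $\Theta$, so it lies in $wV$. Hence
$$
\{f,g\}=fSg-gSf\in V\qquad\text{for all }f,g\in V\text{ and all }\theta, \tag{A.6}
$$
and Lemma A.1 applies for each $\theta$. Note that alternative (II) does not involve $\theta$.

*Case 1: (II) holds.* Put $e=f_0$ and $u=f_1/f_0$, and work on a ball where $e\ne0$ and $\nabla u\ne0$. The brackets of the basis $e,eu,eu^2$ are $e^2Su$ times $1$, $2u$ and $u^2$. So $(eSu)V\subset V$, and (A.1) gives
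$$
e\,s^T\nabla u=c(\theta).
$$
Apply $\partial_f$ with $f=e\,(u-u(x))^2$ and evaluate at $x$. By (A.5) we obtain $\partial_fc=0$. As $x$ varies these functions $f$ span $V$, so $c$ is constant. The choice $f=e\,(u-u(x))$ now gives $\nabla u^TP\nabla u=0$, that is,
$$
|\nabla u|^2=(s^T\nabla u)^2 .
$$
Since $|s|^2=1-\tau/w^2$, this forces $\tau=0$ and makes $\nabla m$ parallel to $\nabla u$.

Locally, therefore, $m=H(u(x),\theta)$. We have $w=s^T\nabla m=H_t\,Su$, so $ew=cH_t$ and $wV=H_t\operatorname{span}\{1,u,u^2\}$. By Lemma A.2 the model is of the form (3.1). Here $p=2$, so $p>q$ only if $q=1$.

*Case 2: (II) does not hold.* Then (I) holds for each $\theta$, with a form $\lambda_\theta$ that is unique and analytic in $\theta$. Work on a ball where some $e\in V$ has no zero. Taking $g=e$ in (I) gives
$$
s^T\nabla f=\lambda_\theta(f)+\mu f\qquad(f\in V), \tag{A.7}
$$
where $\mu=\mu(x,\theta)=(Se-\lambda_\theta(e))/e$.

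For $f\in V_x$ this says $s(x,\theta)^T\nabla f(x)=\lambda_\theta(f)$ for all $\theta$. Applying $\partial_f$ and using (A.5), we obtain
$$
|\nabla f(x)|^2-\lambda_\theta(f)^2=\partial_f\lambda_\theta(f).
$$
Fix one value of $\theta$ and define the quadratic form $Q(f)=\lambda_\theta(f)^2+\partial_f\lambda_\theta(f)$ on $V$. It does not depend on $x$, and
$$
|\nabla f(x)|^2=Q(f)\qquad(f\in V_x). \tag{A.8}
$$

Let $N=\{f\in V:\lambda_\theta(f)=0\text{ for all }\theta\}$. The form $Q$ vanishes on $N$. If $f,g\in N$, then $g(x)f-f(x)g$ lies in $N\cap V_x$, so its gradient vanishes at $x$ by (A.8). Thus $g\nabla f=f\nabla g$ on the ball, and $f$ and $g$ are linearly dependent. Hence $\dim N\le1$.

Shrink the ball so that a generator of $N$, if there is one, has no zero in it. If $f(x)=0$ and $\nabla f(x)=0$, then $f\in N$ by (A.7), and so $f=0$. Consequently, for every $x$ in the ball,
$$
V\to\mathbb R^{q+1},\quad f\mapsto(f(x),\nabla f(x))\quad\text{is injective}. \tag{A.9}
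$$
This proves $p\le q$. $\square$

### Proof of Theorem 3.2

*Sufficiency.* Each equation can be written as $\phi(m)+k(x)=\vartheta^TF(x)$, where $k(x)=|x|^2$ in (3.3) and $k=0$ otherwise. Where $\phi'(m)\ne0$, the space $V(\theta)$ is spanned by the components of $F/(\phi'(m)w)$. It suffices to show that
$$
\phi'(m)^2w^2=\phi'(m)^2+|\nabla(\vartheta^TF-k)|^2
$$
does not depend on $x$. This is clear for (3.2), and for (3.3) the value is $4\vartheta_0+\vartheta_1^2+\dots+\vartheta_q^2$.

In (3.4) and (3.5) the right side $v=\vartheta^TF$ satisfies $v''=\kappa v$, while $\phi''=-\kappa\phi$, with $\kappa=-\gamma^2$ and $\kappa=\gamma^2$ respectively. Since $\phi(m)=v$, the expression equals $(\phi'^2+\kappa\phi^2)+(v'^2-\kappa v^2)$. Both terms are constant in $x$.

*Necessity for $q\ge2$.* As $\tau=1$, we are in Case 2 of the previous proof. As $p=q$, the map (A.9) is bijective, so $f\mapsto\nabla f(x)$ maps $V_x$ bijectively onto $\mathbb R^q$.

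By (A.8) the symmetric bilinear form $\nabla f(x)^T\nabla g(x)-Q(f,g)$ vanishes on $V_x\times V_x$. Applying this to $f-f(x)e/e(x)$ and $g-g(x)e/e(x)$ gives
$$
\nabla f^T\nabla g=Q(f,g)+f\,b_g+g\,b_f\qquad(f,g\in V),
$$
with analytic functions $b_f(x)$ that are linear in $f$. For $f_1,f_2,f_3\in V_x$ put, at the point $x$,
$$
T(f_1,f_2,f_3)=\nabla f_2^T(\nabla^2f_1-b_{f_1}I)\nabla f_3 .
$$
Differentiating the preceding identity in the direction $\nabla f_3(x)$ shows that $T$ is antisymmetric in its first two arguments. It is symmetric in its last two, and therefore $T=0$. Hence there is a vector $\zeta(x)$, independent of $\theta$, such that
$$
\nabla^2f(x)=\big(\zeta(x)^T\nabla f(x)\big)I\qquad(f\in V_x).
$$

Let $J=(\partial s_i/\partial x_j)=w^{-1}P\nabla^2m$. Taking the gradient of (A.7) at $x$ for $f\in V_x$ gives $J^T\nabla f+(\zeta^T\nabla f)s=\mu\nabla f$. Thus
$$
J=\mu I-\zeta s^T .
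$$
The matrix $JP=w^{-1}P(\nabla^2m)P$ is symmetric, and hence so is $\zeta s^TP=w^{-2}\zeta s^T$. If $\zeta(x)\ne0$, then $s(x,\theta)$ lies on one fixed line for all $\theta$. But the derivatives $\partial_fs=P\nabla f$, $f\in V_x$, fill $\mathbb R^q$, because $P$ is invertible. As $q\ge2$, it follows that $\zeta=0$ and $J=\mu I$.

For $i\neq j$ we now have $\partial\mu/\partial x_j=\partial^2s_i/\partial x_i\partial x_j=0$. Therefore $s=\mu(\theta)x+c(\theta)$. If $\mu$ vanishes identically, then $\nabla m=s/\sqrt{1-|s|^2}$ is constant in $x$, and we obtain (3.2).

Otherwise restrict $\theta$ to a ball where $\mu\ne0$. From $1/w=\sqrt{1-|s|^2}$ we get $\nabla(1/w)=-\mu\nabla m$. Hence $m=y_0(\theta)-1/(\mu w)$ for some function $y_0$, and
$$
(m-y_0)^2=\mu^{-2}\big(1-|\mu x+c|^2\big). \tag{A.10}
$$
This is (3.3), once we show that $y_0$ is constant.

We have $w^{-1}P\nabla w=Js=\mu s$, so (A.5) and (A.7) give $\partial_fs=\nabla f-\lambda_\theta(f)s$. Both $s$ and $\partial_fs$ are affine in $x$, so every $f\in V$ is a polynomial. Applying $\partial_f$ to (A.10) shows that
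$$
-2f/\mu-2(m-y_0)\,\partial_fy_0
$$
is a polynomial in $x$. But $m-y_0$ is not a polynomial, since the right side of (A.10) is negative for large $x$. Hence $\partial_fy_0=0$ for all $f$.

*Necessity for $q=1$.* We first show that
$$
s\in V\quad\text{and}\quad e''=\kappa e\ \text{ for all }e\in V, \tag{A.11}
$$
for some constant $\kappa$. Let $f_1,f_2$ be a basis of $V$ and let $W=f_1f_2'-f_2f_1'$. Work on an interval where $W\ne0$. By (A.6) the function $v_\theta=Ws$ lies in $V$. Since $w'=w^3ss'$, equation (A.5) reads
$$
\partial_es=e'+s(es'-e's)\qquad(e\in V). \tag{A.12}
$$
The ratio $c=(ev_\theta'-e'v_\theta)/W$ is constant in $x$, and substituting $s=v_\theta/W$ gives
$$
\partial_ev_\theta=We'+c\,v_\theta-s^2W'e .
$$
As $\partial_ev_\theta\in V$, we conclude that
$$
We'-s^2W'e\in V\qquad\text{for all }e\in V\text{ and all }\theta . \tag{A.13}
$$

We claim that $s^2W'$ is constant in $x$ for all $\theta$ in some ball. We may assume that $W'$ is not identically zero. Fix $f\in V$ with a simple zero. By (A.12), for no $\theta$ is $\partial_fs$ the zero function. Applying $\partial_f$ to (A.13) and using (A.1) shows that $W's\,\partial_fs$ is constant in $x$. So all the products $v_\theta\,\partial_fv_\theta$ are constant multiples of $W^2/W'$.

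These products are binary quadratic forms in $f_1,f_2$, and distinct forms give distinct functions because $f_2/f_1$ is not constant. Thus every non-zero $v_\theta$ is a linear factor of one fixed non-zero quadratic form. On some ball, therefore, $v_\theta=\beta(\theta)v$ with a fixed $v\in V$ and $\beta\ne0$. There $\partial_fs=(\partial_f\beta/\beta)s$ with a non-zero factor, and the claim follows.

By (A.13) the operator $D=W\,d/dx$ now maps $V$ into itself. Apply $D$ to $W^2=f_1Df_2-f_2Df_1$ and use the Cayley–Hamilton theorem. This gives $2W'=\operatorname{tr}D$, a constant. If this constant were not zero, $s$ would be constant in $x$ for all $\theta$ in the ball. Then $m$ would be affine in $x$, so $V=\operatorname{span}\{1,x\}$ and $W'=0$, a contradiction. Hence $W$ is constant and $d/dx$ is an endomorphism of $V$ with trace zero. This proves (A.11).

It remains to integrate. Put $z=ws'$. Using $m'=ws$ and $s''=\kappa s$, we find
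$$
z'=(z^2+\kappa)m'.
$$
For $e\in V$ the Wronskian $c=es'-e's$ is constant in $x$, and (A.12) gives
$$
\partial_es=e'+cs,\qquad\partial_es'=\kappa e+cs',\qquad\partial_ew=w^3s\,\partial_es=w^3es'-cw .
$$
Hence $\partial_ez=(z^2+\kappa)\,ew=(z^2+\kappa)\,\partial_em$. So $dz=(z^2+\kappa)\,dm$ in all the variables $(x,\theta)$.

Near a point where $dm\ne0$ it follows that $z=Z(m)$ for a fixed function $Z$ with $Z'=Z^2+\kappa$. Write $Z=-\psi'/\psi$ with $\psi\neq0$, so that $\psi''=-\kappa\psi$. Since $w'=wzm'$, the product $w\psi(m)=n(\theta)$ is constant in $x$. Therefore
$$
\psi'(m)=-z\,\psi(m)=-n(\theta)s'\in V .
$$
There are three possibilities.

- If $\kappa\ne0$, then $\phi=\psi'$ is a non-zero solution of $\phi''=-\kappa\phi$ with $\phi(m)\in V$. This is (3.4) for $\kappa<0$ and (3.5) for $\kappa>0$.
- If $\kappa=0$ and $\psi$ is constant, then $s'=0$, which is (3.2).
- If $\kappa=0$ and $\psi$ is not constant, we may take $\psi(y)=y-y_0$. Then $ns'=-1$ and $((m-y_0)^2)'=2ns$. So $(m-y_0)^2+x^2$ is affine in $x$, which is (3.3). $\square$

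### Proof of Theorem 3.3

For (3.1) direct differentiation gives $V(\theta)=\operatorname{span}\{1,u,u^2\}/|\nabla u|$. For (3.6) we have $|\nabla m|^2=h'^2(\vartheta_1^2+\dots+\vartheta_q^2)|\nabla u_1|^2$, so $V(\theta)=\operatorname{span}\{1,u_1,\dots,u_q\}/|\nabla u_1|$. Both models are therefore prior-free.

Conversely, Case 1 in the proof of Theorem 3.1 gives (3.1). In Case 2 we have $p=q$, and the map (A.9) is bijective. Let $F(x)$ be the vector of a basis of $V$, and identify $Q$ with a symmetric matrix and $\lambda_\theta$ with a vector. Put $R=Q-\lambda_\theta\lambda_\theta^T$.

By (A.7) and (A.8), the restriction of $R$ to $V_x=F(x)^\perp$ is the form $\nabla f^TP\nabla f$. This form is degenerate, because $|s|=1$. Hence
$$
F^T\operatorname{adj}(R)F=-\det\begin{pmatrix}R&F\\F^T&0\end{pmatrix}=0 .
$$
Since (A.9) is bijective, the multiples of the vectors $F(x)$ fill an open set. So $\operatorname{adj}(R)=0$, and $R$ has rank at most $q-1$.

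On the other hand, $Q$ is positive definite on the $q$-dimensional space $V_x$. It follows that $Q=R+\lambda_\theta\lambda_\theta^T$ is positive semidefinite of rank $q$. Its range is the sum of the range of $R$ and the line through $\lambda_\theta$. Now let $e$ denote a generator of the kernel of $Q$. Then $\lambda_\theta(e)=0$ for all $\theta$. Also $e$ has no zero in the ball, as it lies in no $V_x$.

Choose $Q$-orthonormal $f_1,\dots,f_q$ and put $u_i=f_i/e$. The function $f_i-u_i(x)e$ lies in $V_x$ and has gradient $e\nabla u_i$ at $x$. So (A.8) and (A.7) give
$$
e^2\,\nabla u_i^T\nabla u_j=\delta_{ij},\qquad e\,s^T\nabla u_i=\lambda_\theta(f_i)=:\ell_i(\theta).
$$
Thus $u$ is conformal and $s=e\nabla(\ell^Tu)$. Locally $m=H(t,\theta)$ with $t=\ell(\theta)^Tu(x)$ and $H_t=ew$. Therefore
$$
\frac{\partial m}{\partial\theta_i}=H_t\,\frac{\partial\ell^T}{\partial\theta_i}u+\frac{\partial H}{\partial\theta_i}\ \in\ wV=H_t\operatorname{span}\{1,u_1,\dots,u_q\}.
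$$
So $H_t^{-1}\,\partial H/\partial\theta_i$ is affine in the local coordinates $u$. It depends on $u$ only through $t$, and is therefore affine in $t$. Lemma A.2 with $d=1$ gives (3.6). $\square$

### Proof of Theorem 3.4

The matrix $D_0$ is the matrix $M$ for the identity error covariance. Let $\Delta_\theta$ and $c_i$ be the quantities from the proof of Lemma 2.1 for that model. Fix $\theta,\theta'$ and a tuple with $\Delta_\theta\Delta_{\theta'}\ne0$. For designs on this tuple, $\det M_{LS}$ is a positive multiple of the product of the weights.

Any design for which $\det M_{LS}(\xi,\theta)$ is positive and small enough ties at $\theta$ with one of these designs. By (a) it therefore satisfies
$$
\det M_{LS}(\xi,\theta')=C\det M_{LS}(\xi,\theta),
$$
where $C>0$ does not depend on $\xi$.

Take $p+2$ points at which all $c_i$ are positive for both $\theta$ and $\theta'$. As in (A.4), $\det D_k=L_{k,\theta}\prod\omega_j$, where $L_{k,\theta}$ is a non-zero linear form in the variables $1/\omega_i$. On these points $\det M_{LS}$ is at most a constant times $\det D_0$, so it is small whenever two of the weights are small. Hence
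$$
L_{0,\theta'}^2\,L_{1,\theta}=C\,L_{0,\theta}^2\,L_{1,\theta'}
$$
on an open set of weights, and by homogeneity as an identity of polynomials. Unique factorisation shows that $L_{0,\theta}$ and $L_{0,\theta'}$ are proportional. This is (A.3) on a dense set of tuples, and hence everywhere.

So $m$ is prior-free for the identity covariance, and Theorem 3.1 gives $p\le q$. For (3.2) the weights in $D_0$ and $D_1$ are constant in $x$, so (a) holds. $\square$

### Proof of Theorem 4.1

It suffices to prove (4.2) for one-point priors, because $\sup_\xi\Phi_\pi(\xi)\le\int\sup_\xi\log\det M(\xi,\theta)\,\pi(d\theta)$. Fix $\theta$. By (4.1) we may replace $G$ by $F/r$, with $F=(x,x^2)^T$ or $F=(1,x,x^2)^T$.

We first recall the form of the locally optimal design $\xi$ (see Konstantinou and Dette, 2015), with a proof that covers all designs and the case $\sigma_\eta=0$. The polynomial $F^TM^{-1}F-(p+1)r^2$ has degree at most four. It is non-positive on $[0,x_u]$ and vanishes on the support of $\xi$.

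For the Michaelis-Menten model this polynomial is negative at $0$. For the Emax model it is not identically zero. Otherwise $\xi$ would be optimal for $F/r$ on $[-2\theta_2-x_u,x_u]$, and so would its reflection about $-\theta_2$. The two designs would have the same information matrix. But $\int(\theta_2+x)r^{-2}d\xi>0$ is a linear function of that matrix and changes sign under the reflection.

Interior support points are multiple zeros. Counting zeros therefore shows that $\xi$ has exactly $p+1$ support points, and hence equal weights. Since $0\le r'/r\le2/(\theta_2+x)$, the determinant increases when the largest point moves to the right and, in the Emax model, when the smallest point moves to the left. So $\xi$ differs from $\xi_0$ only in having some point $x$ in place of $x_u/2$. For such designs the determinant is proportional to $K(x)^2$, where
$$
K(x)=x(x_u-x)/r(x).
$$

Put $v=1-2x/x_u\in[-1,1]$. The function $r$ is convex, so $r(x)\ge r(x_u/2)(1-dv)$, where
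$$
d=\frac{x_u\,r'(x_u/2)}{2\,r(x_u/2)}\le\frac{\sigma_\eta^2\,x_u(\theta_2+x_u/2)^3}{\sigma_\varepsilon^2\theta_1^2\theta_2^2}=2\delta(\theta)\,y^3(1-y)\le\frac{27\delta_0}{128}<1
$$
and $y=(\theta_2+x_u/2)/(\theta_2+x_u)$. Consequently
$$
\frac{K(x)}{K(x_u/2)}\le\frac{1-v^2}{1-dv}\le\frac{2}{1+\sqrt{1-d^2}} .
$$
The efficiency of $\xi_0$ equals $\{K(x_u/2)/K(x)\}^{2/(p+1)}$, and (4.2) follows. $\square$
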